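\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Semidefinite Programs whose rank-one solutions survive packing constraints are Second Order Cone Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the semidefinite programs (SDP) that keep a solution of rank at most $r$ when the right-hand side is changed and arbitrary packing constraints are added. Our main result is that for $r=1$, the dual of every such SDP can be written exactly as a finite Second Order Cone Program (SOCP). Sagnol obtained such a reduction for packing problems with an objective of rank one; here the data may be indefinite, and no smoothness or nondegeneracy is assumed. For general $r$, semidefinite blocks of size $15r$ suffice, whatever the dimensions of the problem, and blocks of size $r+1$ can be necessary.
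\end{abstract}

\paragraph{Keywords} SDP, SOCP, Semidefinite Packing Problem, Low-rank solutions, Factor width, Lorentzian signature.

\section{Introduction}

This paper is about semidefinite programs of the form
\begin{align}\tag{P}\label{P}
\max&\quad\langle C,X\rangle\\
\textrm{s.t.}&\quad\langle M_i,X\rangle\le b_i,\qquad i\in[l],\nonumber\\
&\quad X\succeq0,\nonumber
\end{align}
where $C,M_1,\ldots,M_l$ are arbitrary elements of the space $\Sy_n$ of real symmetric $n\times n$ matrices. We write $\Sy_n^+$ for the positive semidefinite cone, $\langle A,B\rangle=\trace(AB)$, and $[l]=\{1,\ldots,l\}$. The \emph{index} $\ind M$ of a symmetric matrix is its number of negative eigenvalues. A constraint $\langle M,X\rangle\le b$ is a \emph{packing constraint} if $M\succeq0$.

Sagnol~\cite{Sag11} studied the case where $C\succeq0$ and all constraints are of packing type. He proved that a feasible and bounded problem of this kind has a solution of rank at most $\rank C$, and that it reduces to an SOCP when $\rank C=1$. His rank bound does not deteriorate as packing constraints are added. Two questions follow. Which other SDPs have a rank bound with this property? And is the SOCP a special feature of packing problems, or does such a bound of one always produce an SOCP?

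The first question has a short answer in terms of the index (Theorem~\ref{th:rank}). Our main result answers the second: there is always an SOCP (Theorem~\ref{th:main} and Corollary~\ref{co:socp}). These statements and some examples are given in Section~\ref{sec:main}. Section~\ref{sec:ext} treats a general rank bound $r$, for which the necessary block size turns out to be of order $r$ (Theorem~\ref{th:higher}). Theorems~\ref{th:rank} and~\ref{th:main} are proved in Section~\ref{sec:proofs}, and Theorem~\ref{th:higher} in the appendix.

\paragraph{Related work}
The rank bound of Barvinok~\cite{Bar95} and Pataki~\cite{Pat98} applies to all SDPs, but grows with $l$. Bounds obtained from the eigenvalues of the dual slack matrix appear in~\cite{Sag11} and in Burer and Ye~\cite{BY20}. The upper bound in Theorem~\ref{th:rank} belongs to this circle of ideas.

Apart from~\cite{Sag11}, exact SOCP formulations are known when the off-diagonal entries of the data have a suitable sign pattern (Kim and Kojima~\cite{KK03}), and for relaxations of quadratic programs whose set of convex Lagrange multipliers is polyhedral (Wang and K{\i}l{\i}n\c{c}-Karzan~\cite{WK22}). Scheiderer proved that closed convex semialgebraic sets in the plane~\cite{Sch21} and hyperbolicity cones with Nash-smooth boundary~\cite{Sch25} are second order cone representable. The sets considered here have arbitrary dimension and no prescribed sign pattern, and in general they are neither smooth nor polyhedral. On the negative side, Fawzi~\cite{Faw19} showed that $\Sy_3^+$ is not second order cone representable. Averkov~\cite{Ave19} showed that $\Sy_p^+$ is not an affine image of a set defined by finitely many linear matrix inequalities of size less than $p$.

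Our reformulations use factor width~\cite{BCPT05} with respect to finitely many subspaces. Ahmadi, Dash and Hall~\cite{ADH17} use such cones as inner approximations of $\Sy_n^+$. We show that for our problems one of these approximations is exact.

\section{Main result and consequences}\label{sec:main}

\subsection{The main result}

We call \emph{packing rank} of~\eqref{P} the smallest $r$ with the following property: for every $b\in\R^l$ and every finite set of additional packing constraints, the resulting problem has an optimal solution of rank at most $r$ whenever it has an optimal solution. Let
$$\M=\operatorname{cone}(-C,M_1,\ldots,M_l),\qquad \ind\M=\max_{M\in\M}\ind M.$$

\begin{theorem}\label{th:rank}
The packing rank of~\eqref{P} equals $\ind\M$. Moreover, for every $X\succeq0$ there is a matrix $X'$ such that
$$0\preceq X'\preceq X,\qquad\rank X'\le\ind\M,\qquad\langle M,X'\rangle\le\langle M,X\rangle\quad\text{for all }M\in\M.$$
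\end{theorem}

In a packing problem, every matrix of $\M$ is positive semidefinite on $\Ker C$. Hence $\ind\M\le\rank C$, which is the bound of~\cite{Sag11}.

We say that a subset of $\Sy_n^+$ has \emph{width at most $k$} if there are finitely many $n\times k$ matrices $U_1,\ldots,U_N$ such that each of its elements can be written as
$$\sum_{j=1}^N U_jY_jU_j^T,\qquad Y_1,\ldots,Y_N\in\Sy_k^+.$$
The same matrices $U_j$ must serve for the whole set.

\begin{theorem}\label{th:main}
Let $\M\subset\Sy_n$ be a polyhedral cone with $\ind\M\le1$. Then $\M\cap\Sy_n^+$ has width at most $2$.
\end{theorem}

The cone $\Sy_2^+$ is a second order cone, so this gives a reformulation of the dual problem
\begin{equation}\tag{D}\label{D}
\min_{\mu\ge0}\ b^T\mu\qquad\textrm{s.t.}\qquad\sum_i\mu_iM_i\succeq C.
\end{equation}

\begin{corollary}\label{co:socp}
Assume that~\eqref{P} has packing rank one. There are $n\times2$ matrices $U_1,\ldots,U_N$, independent of $b$, such that~\eqref{D} has the same feasible vectors $\mu$ as the SOCP
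\begin{equation}\label{Dsocp}
\min_{\mu\ge0,\ Y_j\in\Sy_2^+}\ b^T\mu\qquad\textrm{s.t.}\qquad\sum_i\mu_iM_i-C=\sum_jU_jY_jU_j^T.
\end{equation}
Whenever~\eqref{P} and~\eqref{D} have the same value, this is also the value of the SOCP
\begin{equation}\label{Psocp}
\sup_{X\in\Sy_n}\ \langle C,X\rangle\qquad\textrm{s.t.}\qquad\langle M_i,X\rangle\le b_i\ \ (i\in[l]),\qquad U_j^TXU_j\succeq0\ \ (j\in[N]).
\end{equation}
\end{corollary}

\begin{proof}
The slack matrices of~\eqref{D} lie in $\M\cap\Sy_n^+$, so Theorems~\ref{th:rank} and~\ref{th:main} give the first statement. Problem~\eqref{Psocp} is a relaxation of~\eqref{P}, and by weak duality its value is at most that of~\eqref{Dsocp}.
\end{proof}

This is a representability result. Its proof uses compactness and gives no bound on $N$, so we make no claim about running time.

\subsection{Application to problems with indefinite data}

Adding positive semidefinite matrices to the generators of $\M$ does not change its index. Each of the following examples may therefore be combined with any number of packing constraints.

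\begin{example}
The matrices whose two smallest eigenvalues have a nonnegative sum form a convex cone of index one. Corollary~\ref{co:socp} applies whenever $-C$ and the $M_i$ belong to this cone. It contains $I-2uu^T$ for every unit vector $u$, so constraints of the form $2u^TXu\ge\trace X-b$ are allowed. If the vectors $u$ form a fine enough net of the sphere, there is no nonzero vector at which all the forms $I-2uu^T$ are nonnegative. Thus no subspace can play the role that $\Ker C$ plays in a packing problem.
\end{example}

\begin{example}
Let $f$ be a Lorentzian cubic, for instance the basis generating polynomial of a matroid of rank three. For $\mu\ge0$, the quadratic form $\sum_i\mu_i\partial_if$ has at most one positive eigenvalue~\cite{BH20}. Consider the problem
$$\inf_{x\in\R^n}\ x^TQ_0x\qquad\textrm{s.t.}\qquad\partial_if(x)\ge b_i\ \ (i\in[n]),\qquad x^TQ_kx\le1\ \ (k\in[p]),$$
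where all $Q_k\succeq0$ and the $b_i$ have arbitrary signs. Its semidefinite relaxation is exact by Theorem~\ref{th:rank}, and the dual of this relaxation is an SOCP by Corollary~\ref{co:socp}.
\end{example}

\section{Extension to higher ranks}\label{sec:ext}

The packing rank alone bounds the size of the semidefinite blocks that are needed.

\begin{theorem}\label{th:higher}
Let $\M\subset\Sy_n$ be a polyhedral cone with $\ind\M=r\ge1$. Then $\M\cap\Sy_n^+$ has width at most $15r$. Consequently, Corollary~\ref{co:socp} holds for problems of packing rank $r$, with blocks of size $15r$ in place of $2$.
\end{theorem}

The next proposition shows that this bound has the right order. It also shows that the packing constraints cannot be dropped from the definition of the packing rank. A \emph{representation with blocks of size $k$} means a description as an affine image of a set defined by finitely many linear matrix inequalities of size at most $k$.

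\begin{proposition}\label{pr:sharp}
Let $r\ge1$.
\begin{itemize}
\item[(i)] There is a problem of packing rank $r$ whose dual feasible set has no representation with blocks of size $r$.
\item[(ii)] There are data $C,M_i$ such that, for every $b$, Problem~\eqref{P} has a solution of rank at most one whenever it has a solution, and yet the dual feasible set has no representation with blocks of size $r$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $p=r+1$. For (i), take $C=0$ and let the $M_i$ generate the half-space $\{M\in\Sy_p:\trace M\ge0\}$, whose index is $r$. For (ii), take $C=B_0\otimes I_p$ and $M_i=B_i\otimes I_p$, where $B_0\in\Sy_p$ and $B_1,\ldots,B_l$ generate $\Sy_p$ as a cone. Then~\eqref{P} depends on $X$ only through a partial trace $RR^T\in\Sy_p^+$, which is also the partial trace of $xx^T$ when $x$ lists the rows of the $p\times p$ matrix $R$. In both cases $\Sy_p^+$ is an affine image of the dual feasible set, and Averkov's theorem~\cite{Ave19} applies.
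\end{proof}

We have not determined the best block size between $r+1$ and $15r$ when $r\ge2$.

\section{Proofs of the theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
Given $X\succeq0$, let $X'$ minimize the trace over the compact set defined by $0\preceq X'\preceq X$ and $\langle M,X'\rangle\le\langle M,X\rangle$ for $M\in\M$. Suppose that the range $V$ of $X'$ has dimension greater than $\ind\M$. Then no element of $\M$ is negative definite on $V$. By separation, there is a nonzero $Z\succeq0$ with range in $V$ such that $\langle M,Z\rangle\ge0$ for all $M\in\M$. For small $\varepsilon>0$, the matrix $X'-\varepsilon Z$ contradicts the choice of $X'$. This proves the second statement. Since $X'$ satisfies every packing constraint that $X$ satisfies, the packing rank is at most $\ind\M$.

Conversely, let $M\in\M$ be negative definite on a subspace $V$ of dimension $\ind\M$. Let $X_0$ be the orthogonal projector on $V$, and $Q=-X_0MX_0$. Take a basis $(E_k)$ of the symmetric matrices with range in $V$, scaled so that $Q\pm E_k\succeq0$. Set $b_i=\langle M_i,X_0\rangle$ and add the packing constraints
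$$\langle I-X_0,X\rangle\le0,\qquad\langle Q\pm E_k,X\rangle\le\langle Q\pm E_k,X_0\rangle.$$
Let $X$ be feasible with $\langle C,X\rangle\ge\langle C,X_0\rangle$. Its range lies in $V$ and $\langle M,X-X_0\rangle\le0$, so $\langle Q,X-X_0\rangle\ge0$. The added constraints then force $\langle E_k,X-X_0\rangle=0$ for all $k$. Hence $X_0$ is the only optimal solution, and its rank is $\ind\M$.
\end{proof}

The proof of Theorem~\ref{th:main} has three parts. We first reduce to the study of one matrix that is a sum of constant matrices at separated scales. We then give sufficient conditions for such a matrix to have width two. Finally, we show that index one forces one of these conditions.

We identify a symmetric matrix $B$ with its bilinear form $B(z,z')$, and regard $Bz$ as the linear form $B(z,\cdot)$. If $u$ belongs to a basis, $u^*$ is the corresponding coordinate form.

\subsection{Separation of scales}\label{sec:scales}

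Fix $k$ and suppose that $\mathcal S=\M\cap\Sy_n^+$ does not have width at most $k$. A finite union of sets of width at most $k$ has width at most $k$. The complements of these sets in $\mathcal S$ therefore generate a proper filter. Let $\U$ be an ultrafilter containing it. No member of $\U$ has width at most $k$.

From now on $A$ denotes the variable point of $\mathcal S$. Functions of $A$ are called \emph{variable}, as opposed to \emph{constant}. Every assertion about variable objects is meant to hold on some member of $\U$, and limits and the symbols $O,o$ are taken along $\U$. We write $f\ll g$ for $f=o(g)$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Every bounded function has a limit, and a function with finitely many values, such as a sign, can be treated as a constant. This device plays the role of the real closed extension fields in~\cite{Sch21}.

A variable matrix has width at most $k$ if its values on some member of $\U$ form a set of width at most $k$. Equivalently, it is a finite sum of variable positive semidefinite forms, each depending only on $k$ constant linear forms. This property is preserved by sums and by constant changes of basis. \emph{To reach a contradiction, it suffices to show that $A$ has width at most $k$.}

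We may assume $A\ne0$. Put $A_0=\lim A/\|A\|$ and $t_0=\langle A,A_0\rangle$. The remainder $A-t_0A_0$ is $o(t_0)$ and orthogonal to $A_0$. Repeating this until the remainder vanishes, we obtain constant matrices $A_h$ with
$$A=\sum_{h=0}^mt_hA_h,\qquad t_0\gg t_1\gg\cdots\gg t_m>0.$$
If $\lambda\ge0$ is one of the finitely many linear inequalities defining $\M$, the first nonzero number among $\lambda(A_0),\lambda(A_1),\ldots$, if any, is positive. So there is a constant $\varepsilon>0$ such that
\begin{equation}\label{adm}
A[s]:=\sum_hs_hA_h\in\M\qquad\text{whenever } s\ge0\text{ and }s_{h+1}\le\varepsilon s_h\text{ for all }h<m.
\end{equation}
We call such vectors $s$ \emph{admissible}. We are free to decrease $\varepsilon$.

For a constant vector $z$, define
$$c(z)=\min\{h:A_hz\ne0\},\qquad d(z)=\min\{h:A_h(z,z)\ne0\}.$$
Then $c(z)\le d(z)$. We call $z$ \emph{regular} if equality holds, and \emph{irregular} otherwise. A regular $z$ satisfies $Az=O(A(z,z))$. If $d(z)=\infty$, then $Az=0$ because $A\succeq0$, and so $c(z)=\infty$. We factor out these vectors, and assume that $d(z)\le m$ for $z\neq0$.

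Let $N_h=\{z:c(z)\ge h\}$ and $F_h=\{z:d(z)\ge h\}$, so that $N_h\subset F_h$. Since $A\succeq0$, induction on $h$ shows that $F_h$ is a subspace on which $A_h$ is positive semidefinite, with radical $F_{h+1}$. In particular,
\begin{equation}\label{stair}
A_h(F_h,F_{h+1})=0.
\end{equation}
This is the staircase structure familiar from facial reduction, see e.g.~\cite{PT24}.

An \emph{adapted basis} is obtained by lifting an $A_h$-orthogonal basis of $F_h/F_{h+1}$ to $F_h$, for each $h$. Adapted bases of a subspace $E$ are defined in the same way from the spaces $F_h\cap E$. For distinct vectors $p,q$ of an adapted basis,
\begin{equation}\label{adapted}
A_{pp}\asymp t_{d(p)},\qquad A_{pq}\ll\max(A_{pp},A_{qq}).
\end{equation}

\subsection{Four decomposition lemmas}

Let $G$ be a variable symmetric matrix with positive diagonal. We call a pair of distinct indices $(p,q)$ \emph{tame} if
$$G_{pq}=O\big(\min(G_{pp},G_{qq})\big)\qquad\text{and}\qquad G_{pq}\ll\max(G_{pp},G_{qq}).$$
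The matrix $G$ is tame if all pairs are tame.

\begin{lemma}\label{le:tame}
Let $G$ be tame, with diagonal part $D$. Then $G\succ0$ and $G=\sum_i\mu_ia_ia_i^T$, with finitely many constant vectors $a_i$ and variable $\mu_i\ge0$. Moreover $G^{-1}D$, $DG^{-1}$ and all $\mu_ia_i^TG^{-1}$ are bounded.
\end{lemma}

\begin{proof}
Order the indices so that $G_{11}\ge G_{22}\ge\cdots$. For $p<q$ we have $G_{pq}\ll G_{pp}$ and $G_{pq}=O(G_{qq})$. Put $a_{pq}=Ke_p+\sgn(G_{pq})e_q$, where the $e_p$ are the unit vectors. If the constant $K$ is large enough, then
$$G-\sum_{p<q}K^{-1}|G_{pq}|\,a_{pq}a_{pq}^T$$
is diagonal with positive diagonal entries. This gives the decomposition and $G\succ0$. The matrix $D^{-1}G$ tends to a triangular matrix with unit diagonal, so $G^{-1}D$ and its transpose are bounded. Finally, $\mu_i(a_i)_p^2\le G_{pp}$ shows that $\mu_ia_i^TD^{-1}$ is bounded.
\end{proof}

The next lemma is the Schur complement mechanism behind the SOCP of~\cite{Sag11}.

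\begin{lemma}\label{le:schur}
Let $B\succeq0$ be variable. If its restriction $G$ to a constant subspace of codimension $k'$ has width at most $k$, then $B$ has width at most $k+k'$.
\end{lemma}

\begin{proof}
Use coordinates $(z,w)$, where $w\in\R^{k'}$ and the subspace is $\{w=0\}$. The quadratic form of $B$ is $(z+Tw)^TG(z+Tw)+w^TSw$, for variable matrices $T$ and $S\succeq0$. Each term $U_jY_jU_j^T$ of $G$ contributes a positive semidefinite form in $(U_j^Tz,w)$.
\end{proof}

We shall use the following classical identity, valid for a symmetric matrix $S$ and a vector $\kappa>0$:
\begin{equation}\label{laplace}
z^TSz=\sum_p\frac{(S\kappa)_p}{\kappa_p}z_p^2+\sum_{p<q}(-S_{pq})\kappa_p\kappa_q\Big(\frac{z_p}{\kappa_p}-\frac{z_q}{\kappa_q}\Big)^2.
\end{equation}
If $S\succeq0$ has nonpositive off-diagonal entries, the Perron--Frobenius theorem, applied to each irreducible block, gives $\kappa>0$ with $S\kappa\ge0$. Such an $S$ is therefore a sum of positive semidefinite forms in two coordinates each, cf.~\cite{BCPT05}.

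\begin{lemma}\label{le:two}
In a constant basis whose last two vectors are $u,v$, let
$$B=\begin{pmatrix}G&p&q\\p^T&B_{uu}&-\beta\\q^T&-\beta&B_{vv}\end{pmatrix}\succeq0,$$
where $G$ is tame and $\beta>0$. Assume that for each index $y$ of $G$,
\begin{itemize}
\item[(i)] $q_y=O(G_{yy})$ and $q_y\ll\beta$;
\item[(ii)] $p_y=O(G_{yy})$ or $p_y\ll\beta$.
\end{itemize}
Then $B$ has width at most $2$.
\end{lemma}

\begin{proof}
Decompose $G$ as in Lemma~\ref{le:tame}, and put $e_i=a_i^TG^{-1}p$ and $f_i=a_i^TG^{-1}q$. By (i) and that lemma, $f_i=O(1)$ and $\mu_if_i\ll\beta$. Splitting $p$ according to (ii) gives $e_i=O(1)+e_i'$ with $\mu_ie_i'\ll\beta$. Hence either $e_i$ is bounded, or $\mu_ie_i\ll\beta$.

In the first case, take $\lambda_i'=0$ and a constant $\lambda_i$ such that $(e_i-\lambda_i)f_i\ge0$. In the second case, take $\lambda_i=0$ and a constant $\lambda_i'$ such that $e_i(f_i-\lambda_i')\ge0$. Regard $a_i$ as a linear form in the coordinates of $G$, and define the constant forms $\xi_i=a_i+\lambda_iu^*+\lambda_i'v^*$. The quadratic form of $B$ equals
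$$\sum_i\mu_i\big(\xi_i+(e_i-\lambda_i)u^*+(f_i-\lambda_i')v^*\big)^2+S,$$
where the Schur complement $S\succeq0$ is a form in $u^*,v^*$ with $S_{uv}=-\beta-\sum_i\mu_ie_if_i$.

Now regard this expression as a positive semidefinite form in \emph{independent} variables $\xi_i,u^*,v^*$. There are no cross terms between the $\xi_i$. Since $(e_i-\lambda_i)(f_i-\lambda_i')\ge0$, we can change the signs of some $\xi_i$ so that all entries $(\xi_i,u^*)$ and $(\xi_i,v^*)$ are nonpositive. The entry $(u^*,v^*)$ is
$$-\beta-\sum_i\mu_i(\lambda_if_i+\lambda_i'e_i)=-\beta+o(\beta)<0.$$
So~\eqref{laplace} gives the required decomposition.
\end{proof}

The last lemma handles three large off-diagonal entries that form a triangle. The idea is to subtract the lightest edge of the triangle, and to apply one of the preceding lemmas to what remains.

\begin{lemma}\label{le:three}
Consider $A\succeq0$ in a constant basis $\Y\cup\{u,x,v\}$. Assume that $\pi=-A_{ux}$, $\beta=-A_{uv}$ and $\theta=-A_{xv}$ are positive, and that:
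\begin{itemize}
\item[(T1)] $A_{vv}\ll\theta\ll A_{xx}\ll\pi\ll A_{uu}$ and $\theta\ll\beta\ll\pi$;
\item[(T2)] the submatrix indexed by $\Y\cup\{x\}$ is tame;
\item[(T3)] if $y\in\Y$ and $(y,v)$ is not tame, then $A_{yv}\ll\theta$ and $A_{xx}\ll A_{yy}$;
\item[(T4)] if $y\in\Y$ and $(y,u)$ is not tame, then $A_{yu}\ll\beta$ and $\theta=O(A_{yy})$.
\end{itemize}
Then $A$ has width at most $2$.
\end{lemma}

\begin{proof}
Let $\Y_v$ and $\Y_u$ be the sets of those $y\in\Y$ for which $(y,v)$, respectively $(y,u)$, is not tame. Let $G$ be the submatrix indexed by $\Y$, and $a_u,a_x,a_v\in\R^\Y$ the restrictions of the three other columns. Write $a_u=a_u'+a_u''$, where $a_u''$ is the part indexed by $\Y_u$. By the hypotheses and Lemma~\ref{le:tame},
\begin{equation}\label{columns}
G^{-1}a_u',\ G^{-1}a_x,\ G^{-1}a_v=O(1),\qquad a_u''\ll\beta,\qquad a_x=O(A_{xx}),\qquad a_v\ll\theta.
\end{equation}
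It follows that
\begin{equation}\label{corrections}
a_u^TG^{-1}a_x\ll\pi,\qquad a_u^TG^{-1}a_v\ll\beta,\qquad a_x^TG^{-1}a_v\ll\theta.
\end{equation}

\emph{The weights of the edges.}
Let $S\succeq0$ be the $3\times3$ Schur complement of $G$ in $A$. By~\eqref{corrections}, its off-diagonal entries are those of $A$ up to factors $1+o(1)$, so they are negative. Choose $\kappa^0=(\kappa_u,\kappa_x,\kappa_v)>0$ with $S\kappa^0\ge0$, and extend it to a vector $\kappa$ by
$$\kappa_\Y=-G^{-1}(\kappa_ua_u+\kappa_xa_x+\kappa_va_v).$$
Then $A\kappa$ vanishes on $\Y$, and its other three entries form $S\kappa^0$. For distinct $p,q\in\{u,x,v\}$, put $w_{pq}=|A_{pq}|\kappa_p\kappa_q$. Since $A_{pp}\ge S_{pp}$,
\begin{equation}\label{weights}
A_{pp}\kappa_p^2\ge(1-o(1))(w_{pq}+w_{pq'})\qquad\text{when }\{p,q,q'\}=\{u,x,v\}.
\end{equation}
In particular,
\begin{equation}\label{kappa}
\pi\kappa_u+\theta\kappa_v=O(A_{xx}\kappa_x),\qquad\beta\kappa_u+\theta\kappa_x=O(A_{vv}\kappa_v),
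\end{equation}
and so $\kappa_u\ll\kappa_x\ll\kappa_v$. From~\eqref{columns}, \eqref{kappa} and the boundedness of $DG^{-1}$, we get
\begin{align*}
\kappa_y&=O(\kappa_u)+O(A_{xx}\kappa_x)/A_{yy}\ll\kappa_x&&(y\in\Y_v),\\
\kappa_y&=O(\kappa_x)+o(\beta\kappa_u+\theta\kappa_v)/A_{yy}\ll\kappa_v&&(y\in\Y_u).
\end{align*}

\emph{Removing the lightest edge.}
For constant linear forms $a,a'$ that are positive at $\kappa$, put
$$L(a,a')=\frac{a'(\kappa)}{a(\kappa)}\,a^2+\frac{a(\kappa)}{a'(\kappa)}\,a'^2-2aa'.$$
This form is positive semidefinite, has width at most $2$, and has $\kappa$ in its kernel. According as $w_{ux}$, $w_{uv}$ or $w_{xv}$ is the smallest weight, define
\begin{align*}
(ux)\qquad R&=\pi L(u^*,x^*),\\
(uv)\qquad R&=\Big(\beta-\sum_{y\in\Y_u}|A_{yu}|\Big)L(u^*,v^*)+\sum_{y\in\Y_u}|A_{yu}|\,L\big(u^*,v^*-\sgn(A_{yu})y^*\big),\\
(xv)\qquad R&=\Big(\theta-\sum_{y\in\Y_v}|A_{yv}|\Big)L(x^*,v^*)+\sum_{y\in\Y_v}|A_{yv}|\,L\big(x^*-\sgn(A_{yv})y^*,v^*\big).
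\end{align*}
All coefficients are positive, and the estimates on $\kappa_y$ show that all the linear forms are positive at $\kappa$. So $R$ has width at most $2$, and it remains to treat $B=A-R$.

Let $pq$ be the lightest edge. Then $B_{pq}=0$. Both $R_{pp}\kappa_p^2$ and $R_{qq}\kappa_q^2$ are $(1+o(1))w_{pq}$, so~\eqref{weights} gives $B_{pp}\ge A_{pp}/3$ and $B_{qq}\ge A_{qq}/3$. The only other entries that change are the following, where we use~\eqref{kappa}.
\begin{itemize}
\item In case $(uv)$, for $y\in\Y_u$, we have $B_{yu}=0$, and the entries $(y,y)$ and $(y,v)$ change by $o(\beta)\kappa_u/\kappa_v\ll A_{vv}$.
\item In case $(xv)$, for $y\in\Y_v$, we have $B_{yv}=0$, and the entries $(y,y)$ and $(y,x)$ change by $o(\theta)\kappa_v/\kappa_x\ll A_{xx}$.
\end{itemize}
Thus all diagonal entries keep their order of magnitude, and tame pairs remain tame. The matrix $B$ satisfies (T2)--(T4), hence also~\eqref{corrections}, with the original $\pi,\beta,\theta$.

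We check that $B\succeq0$. Let $S'$ be the Schur complement of its positive definite $\Y$-block. Since $B\kappa=A\kappa$, we have $S'\kappa^0=S\kappa^0\ge0$. Apply~\eqref{laplace} to $S'$ and $\kappa^0$. By~\eqref{corrections}, the coefficients of the two heavier edges are their weights times $1+o(1)$, and the coefficient of the lightest edge is $o(w_{pq})$. The inequality $(\xi+\xi')^2\le2\xi^2+2\xi'^2$ then gives $S'\succeq0$, and so $B\succeq0$.

\emph{The remainder.}
In case $(ux)$, Lemma~\ref{le:two} applies to $B$, with the tame block indexed by $\Y\cup\{x\}$. In case $(uv)$, the block indexed by $\Y\cup\{u\}$ is tame, and Lemma~\ref{le:two} applies with $x,v,\theta$ in the roles of $u,v,\beta$. Indeed $B_{uv}=0$ and $B_{ux}=O(B_{uu})$, while (T2) and (T3) give the conditions for $y\in\Y$. In case $(xv)$, the block indexed by $\Y\cup\{x,v\}$ is tame, and Lemmas~\ref{le:tame} and~\ref{le:schur} apply.
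\end{proof}

\subsection{Proof of the main result}

We need two elementary facts about a symmetric bilinear form $g$.
\begin{itemize}
\item[(L1)] If $\ind g\le1$, $g(z,z)=0$ and $gz\ne0$, then $g\succeq0$ on $\Ker(gz)$.
\item[(L2)] If $g\succeq0$ on a hyperplane $\Ker w$, $z\in\Ker w$ and $g(z,z)=0$, then $gz\in\R w$.
\end{itemize}
For (L1), take a plane of signature $(1,1)$ containing $z$. The form $g$ is positive semidefinite on its $g$-orthogonal complement, and $\Ker(gz)$ is the sum of this complement and $\R z$. Fact (L2) follows from the Cauchy--Schwarz inequality on $\Ker w$. Together they show that if $\ind g\le1$ and $g$ vanishes on $F\times F$ for a subspace $F$, then the map $z\mapsto gz$ has rank at most one on $F$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use the setting of Section~\ref{sec:scales} with $k=2$, and show that $A$ has width at most $2$. If all vectors are regular, then $A$ is tame in an adapted basis by~\eqref{adapted}, and Lemma~\ref{le:tame} applies. So we assume that irregular vectors exist.

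\medskip\noindent\emph{Step 1: a distinguished hyperplane.}
For $0\le h\le m$, let
$$\mathcal R_h=\operatorname{span}\{A_iz:\ i\le h,\ z\in F_{h+1}\}.$$
The form $\sum_{i\le h}s_iA_i$ vanishes on $F_{h+1}\times F_{h+1}$. By~\eqref{adm}, the map $z\mapsto\sum_{i\le h}s_iA_iz$ has rank at most one on $F_{h+1}$ for all $s$ in a nonempty open subset of $\R^{h+1}$, hence for all $s$. The maps in a linear space of maps of rank at most one either have their ranges in a common line or vanish on a common hyperplane. Here their common kernel is $N_{h+1}$. Therefore
\begin{equation}\label{dichotomy}
\dim\mathcal R_h\le1\qquad\text{or}\qquad\dim F_{h+1}/N_{h+1}=1.
\end{equation}
If $z$ is irregular and $h=c(z)$, then $\dim\mathcal R_h=1$. Indeed $0\ne A_hz\in\mathcal R_h$, and the second alternative in~\eqref{dichotomy} implies $\mathcal R_h=\R A_hz$.

Let $j$ be the largest index with $\dim\mathcal R_j=1$, and write $\mathcal R_j=\R\psi$. We have just seen that
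\begin{equation}\label{I1}
c(z)\le j\qquad\text{for every irregular }z.
\end{equation}
For generic admissible $s$ supported on $\{0,\ldots,j\}$, the matrix $A[s]$ sends some vector of $F_{j+1}$ to $\psi$. By (L1), $A[s]\succeq0$ on $\Ker\psi$, and by continuity this holds for all admissible $s$ supported on $\{0,\ldots,j\}$. Applying (L2) to those supported on $\{0,\ldots,h\}$, we get
\begin{equation}\label{I2}
A_hz\in\R\psi\qquad\text{if }z\in\Ker\psi,\ h\le j\text{ and }h<d(z).
\end{equation}

Suppose that $F_{j+2}=N_{j+2}$. By~\eqref{I1}, every irregular $z$ then has $d(z)\le j+1$. So~\eqref{I2} gives $A(z,z')=O(A(z,z))$ for all $z,z'\in\Ker\psi$. The restriction of $A$ to this hyperplane is tame in an adapted basis, and Lemmas~\ref{le:tame} and~\ref{le:schur} finish the proof.

\medskip\noindent\emph{Step 2: a distinguished vector.}
Now assume $F_{j+2}\ne N_{j+2}$. Then $\mathcal R_{j+1}\ne0$, so $\dim\mathcal R_{j+1}\ge2$ by the choice of $j$. By~\eqref{dichotomy}, $N_{j+2}$ is a hyperplane of $F_{j+2}$. Let $d_v\ge j+2$ be the largest index with $F_{d_v}\not\subset N_{j+2}$. Choose $v\in F_{d_v}\setminus N_{j+2}$ that is $A_{d_v}$-orthogonal to $F_{d_v}\cap N_{j+2}$.

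The vector $v$ is irregular with $d(v)=d_v$, and $c_v:=c(v)\le j$. We have $A_hv\in\R\psi$ for $h\le j$, while the $A_hv$ with $h\le j+1$ span $\mathcal R_{j+1}$. After rescaling $\psi$, we may write
$$A_{c_v}v=-\psi,\qquad A_{j+1}v=-\psi',$$
where $\psi,\psi'$ are linearly independent and vanish at $v$. Choose a linear form $\varphi$ that vanishes on $N_{c_v+1}$ and has $\varphi(v)=1$. Put $E=\Ker\psi\cap\Ker\varphi$.

Let $z\in E$ be irregular. Since $F_{j+2}\cap\Ker\varphi=N_{j+2}$, relations~\eqref{I1} and~\eqref{I2} give the first two of the following properties:
\begin{equation}\label{irrE}
d(z)\le j+1,\qquad A_hz\in\R\psi\ \text{ for all }h<d(z),\qquad c(z)\ne c_v.
\end{equation}
For the third, $c(z)=c_v$ would give $z-\lambda v\in N_{c_v+1}$ for some $\lambda\ne0$, whereas $\varphi(z-\lambda v)=-\lambda$. From~\eqref{irrE} we obtain
\begin{equation}\label{I3}
A(z,z')=O(A(z,z))\qquad\text{for all }z\in E,\ z'\in\Ker\psi.
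\end{equation}

Suppose that every irregular $z\in E$ has $c(z)>c_v$. Complete an adapted basis of $E$ by a vector $u$ with $\psi(u)=1$ and by $v$. The $E$-block of $A$ is tame, and $\beta=-A_{uv}=(1+o(1))t_{c_v}$. For a basis vector $y\in E$, we have $A_{yv}=O(A_{yy})$ by~\eqref{I3}, and $A_{yv}\ll\beta$ because $\psi(y)=0$. Also $A_{yu}=O(A_{yy})$ if $y$ is regular, and $A_{yu}\ll\beta$ if it is not. Lemma~\ref{le:two} finishes the proof.

\medskip\noindent\emph{Step 3: a sign condition.}
It remains to treat the case where some irregular $x_0\in E$ has $c(x_0)<c_v$. We claim that for every irregular vector $z$ with $h:=c(z)<c_v$:
\begin{itemize}
\item[(a)] the forms $A_iv$, $i<d_v$, vanish on $N_{h+1}$;
\item[(b)] if $A_hz=-\psi$, then $\psi'(z)>0$.
\end{itemize}

Let $s$ be admissible, with $s_{j+1}>0$ and $s_i=0$ for $i\ge d_v$. Then $A[s](v,v)=0$. Put $w=A[s]v$ and suppose $w\ne0$. If we multiply all $s_i$ with $i>h$ by $\tau\in(0,1]$, then $s$ stays admissible, and $w$ is multiplied by $\tau$ because $v\in N_{h+1}$. Using (L1) and letting $\tau\to0$, we find that
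$$g:=\sum_{i\le h}s_iA_i\succeq0\quad\text{on }\Ker w.$$
But $g$ is not positive semidefinite, since $g(z,z)=0$ and $gz=s_hA_hz\ne0$. The kernel of $g$, which contains $N_{h+1}$, must therefore lie in $\Ker w$. So $A[s]v$ vanishes on $N_{h+1}$ for all these $s$, which proves (a).

For (b), take $s_i=0$ for $i>j+1$. If $\varepsilon$ is small enough, $\Ker w=\Ker(\psi+\delta\psi')$ with $\delta>0$. By decreasing $s_{j+1}$ we can let $\delta\to0$ without changing $g$. We have $\psi(z)=-A_h(z,z)=0$ and $gz=-s_h\psi$. If $\psi'(z)=0$, then (L2) gives $\psi\in\R w$, which is false. If $\psi'(z)<0$, fix $z_0$ with $\psi(z_0)=1$ and $\psi'(z_0)=0$, and put $\lambda=-1/(\delta\psi'(z))$. The vector $z_0+\lambda z$ lies in $\Ker w$. The value of $g$ at this vector is $g(z_0,z_0)-2\lambda s_h$, which is negative for small $\delta$. This contradiction proves (b).

\medskip\noindent\emph{Step 4: the triangle.}
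Let $c_x<c_v$ be the smallest value of $c$ on irregular vectors. By~\eqref{irrE}, we can scale $x_0$ so that $A_{c(x_0)}x_0=-\psi$. Then $\psi'(x_0)>0$ by (b), whereas $\psi'$ vanishes on $N_{c_x+1}$ by (a). Hence $c(x_0)=c_x$. The minimality of $c_x$ gives $F_{c_x+1}\subset N_{c_x}$, and $\mathcal R_{c_x}$ is a line. Therefore
\begin{equation}\label{first}
F_{c_x+1}=N_{c_x+1}\oplus\R x_0,\qquad F_{c_x+1}\cap\Ker\psi'=N_{c_x+1}.
\end{equation}

Let $d_u$ and $d_x$ be the largest indices $h$ such that $\psi$, respectively $\psi'$, does not vanish on $F_h$. The corresponding index for $\varphi$ is $d_v$. By~\eqref{stair}, $\psi=-A_{c_x}x_0$ vanishes on $F_{c_x}$, and $\psi'=-A_{j+1}v$ vanishes on $F_{j+1}$. Thus
\begin{equation}\label{levels}
d_u<c_x<d_x<j+1<d_v,\qquad c_x<c_v<j+1.
\end{equation}
Choose $u\in F_{d_u}$ with $\psi(u)=1$ that is $A_{d_u}$-orthogonal to $F_{d_u}\cap\Ker\psi$. Choose $x\in F_{d_x}$ with $\psi'(x)=1$ that is $A_{d_x}$-orthogonal to $F_{d_x}\cap\Ker\psi'$. After subtracting a multiple of $v$ from $x$, we have $x\in E$.

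Complete $u,x,v$ to an adapted basis by a set $\Y$. From each $y\in\Y$ subtract successively $\psi(y)u$, $\psi'(y)x$ and $\varphi(y)v$. By the choice of $u,x,v$, a coefficient can be nonzero only if the subtracted vector has a larger value of $d$ than $y$. So the basis remains adapted. Since $\psi(x)=\psi(v)=\psi'(v)=0$, we now have $\Y\subset E\cap\Ker\psi'$.

We verify the hypotheses of Lemma~\ref{le:three} in this basis, keeping~\eqref{adapted} in mind.

(T1). By~\eqref{first}, $x$ is a positive multiple of $x_0$ modulo $N_{c_x+1}$. Hence $\pi,\beta,\theta$ are positive, of orders $t_{c_x},t_{c_v},t_{j+1}$ respectively. The entries $A_{uu},A_{xx},A_{vv}$ have orders $t_{d_u},t_{d_x},t_{d_v}$. So (T1) follows from~\eqref{levels}.

(T2). This follows from~\eqref{I3}.

(T3). If $d(y)>c_x$, then $y\in N_{c_x+1}$ by~\eqref{first}, so $A_{yv}=O(A_{vv})$ by (a). With~\eqref{I3}, this shows that $(y,v)$ is tame. If $d(y)\le c_x$, then $A_{xx}\ll A_{yy}$, and $A_{yv}\ll t_{j+1}$ because $\psi(y)=\psi'(y)=0$.

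(T4). The vector $u$ is regular because $d_u<c_x$. So $(y,u)$ is tame whenever $y$ is regular. Let $y$ be irregular. By~\eqref{irrE}, $\theta=O(A_{yy})$, $c(y)\ne c_v$, and $A_{c(y)}y$ is a multiple of $\psi$. Since $\psi'(y)=0$, (b) excludes $c(y)<c_v$. Hence $c(y)>c_v$ and $A_{yu}\ll\beta$.

By Lemma~\ref{le:three}, $A$ has width at most $2$, and the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADH17} A.~A. Ahmadi, S.~Dash and G.~Hall. Optimization over structured subsets of positive semidefinite matrices via column generation. \emph{Discrete Optim.} 24 (2017), 129--151.

\bibitem{Ave19} G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 128--151.

\bibitem{Bar95} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13 (1995), 189--202.

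\bibitem{BCPT05} E.~G. Boman, D.~Chen, O.~Parekh and S.~Toledo. On factor width and symmetric $H$-matrices. \emph{Linear Algebra Appl.} 405 (2005), 239--248.

\bibitem{BH20} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Ann. of Math.} 192 (2020), 821--891.

\bibitem{BY20} S.~Burer and Y.~Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. \emph{Math. Program.} 181 (2020), 1--17.

\bibitem{Faw19} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.} 175 (2019), 109--118.

\bibitem{KK03} S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Comput. Optim. Appl.} 26 (2003), 143--154.

\bibitem{Pat98} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23 (1998), 339--358.

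\bibitem{PT24} G.~Pataki and A.~Touzov. How do exponential size solutions arise in semidefinite programming? \emph{SIAM J. Optim.} 34 (2024).

\bibitem{Sag11} G.~Sagnol. A class of semidefinite programs with rank-one solutions. \emph{Linear Algebra Appl.} 435 (2011), 1446--1463.

\bibitem{Sch21} C.~Scheiderer. Second-order cone representation for convex sets in the plane. \emph{SIAM J. Appl. Algebra Geom.} 5 (2021), 114--139.

\bibitem{Sch25} C.~Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121, 2025.

\bibitem{WK22} A.~L. Wang and F.~K{\i}l{\i}n\c{c}-Karzan. On the tightness of SDP relaxations of QCQPs. \emph{Math. Program.} 193 (2022), 33--73.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{th:higher}}

By Theorem~\ref{th:main} we may assume $r\ge2$. We use the setting of Section~\ref{sec:scales} with $k=15r$. The plan is to find a constant subspace of codimension at most $27r/2$ on which a diagonal rescaling of $A$ tends to the identity.

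Take an adapted basis, normalized so that $A_{d(p)}(p,p)=1$. Let $V_h$ be the span of the basis vectors with $d(p)=h$. We call a subspace \emph{graded} if it is the sum of its intersections with the $V_h$. Let $\Delta$ be the diagonal matrix that acts on $V_h$ as $t_h^{-1/2}$. The matrix $\Delta A\Delta$ is positive semidefinite and its diagonal entries tend to $1$, so it is bounded. Since $t_h(A_h)_{pq}=O(|A_{pq}|)$, the limits
$$H_h=\lim\,t_h\,\Delta A_h\Delta$$
exist, and $\lim\Delta A\Delta=\sum_hH_h$. For positive constants $\gamma_h$, the vector $(\gamma_ht_h)_h$ is admissible. The matrices of index at most $r$ form a closed set, so
\begin{equation}\label{orthant}
\ind\sum_h\gamma_hH_h\le r\qquad\text{for all }\gamma\ge0.
\end{equation}

The block $V_a\times V_{a'}$ of $H_h$ can be nonzero only if $t_h^2\asymp t_at_{a'}$. Hence $H_h=\Pi_h+W_h$, where $\Pi_h$ is the coordinate projector on $V_h$, and $W_h$ has the following two properties. Its nonzero blocks $V_a\times V_{a'}$ have $a,a',h$ distinct, and for each $a$ there is at most one such $a'$.

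Set $E_0=\R^n$, and let $E_{h+1}$ be the radical of the restriction of $W_h$ to $E_h$. If $E_h$ is graded, this restriction is an orthogonal sum of pairings between $E_h\cap V_a$ and $E_h\cap V_{a'}$, and of a zero form. So $E_{h+1}$ is graded, and its codimension in $E_h$ is an even number $2k_h$. The singular value decompositions of these pairings give $k_h$ independent vectors of $E_h$ on whose span $W_h$ is negative definite. Each of them lies in some $V_a\oplus V_{a'}$ with $a,a',h$ distinct. We call them the vectors of step $h$.

We claim that $\sum_hk_h\le27r/4$. Form a random set $J\subset\{0,\ldots,m\}$ by including each index independently with probability $1/3$. Keep a vector of step $h$ lying in $V_a\oplus V_{a'}$ if $h\in J$ and $a,a'\notin J$. Each vector is kept with probability $4/27$, so we can fix $J$ such that at least $\frac4{27}\sum_hk_h$ vectors are kept. Let $T_h$ be the span of the kept vectors of step $h$, and $T_{>h}=\sum_{i>h}T_i$.

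The subspace $T_{>h}\subset E_{h+1}$ lies in the radical of $W_h$ on $E_h$, and $W_h$ is negative definite on $T_h$. So the sum $T_h+T_{>h}$ is direct. Moreover, if a form $Q$ is negative definite on $T_{>h}$, a Schur complement shows that $Q+\gamma_hW_h$ is negative definite on $T_h\oplus T_{>h}$ for large $\gamma_h$. By descending induction, some nonnegative combination $\sum_{h\in J}\gamma_hW_h$ is negative definite on $T=\bigoplus_{h\in J}T_h$. The projectors $\Pi_h$ with $h\in J$ vanish on $T$, so $\sum_{h\in J}\gamma_hH_h$ is negative definite on $T$ too. By~\eqref{orthant}, $\dim T\le r$, which proves the claim.

The graded subspace $E=E_{m+1}$ thus has codimension at most $27r/2$, and all the forms $W_h$ vanish on $E\times E$. Take a basis of $E$ made of orthonormal bases of the spaces $E\cap V_h$. In this basis $\Delta$ is diagonal, and the restriction of $\Delta A\Delta$ tends to the identity. This restriction is therefore diagonally dominant, hence a sum of positive semidefinite forms in two coordinates each. Diagonal scaling preserves such a decomposition, so the restriction of $A$ to $E$ has width at most $2$. By Lemma~\ref{le:schur}, $A$ has width at most $27r/2+2\le15r$. The statement about~\eqref{P} and~\eqref{D} follows as in Corollary~\ref{co:socp}.\qed

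\end{document}
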